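\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{deff}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\title{Certified approximation of polynomial matrices\\ within a prescribed factorization class}
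\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complex $m\times n$ polynomial matrices of degree at most $d$ and normal rank at most $r<\min\{m,n\}$ form $rd+1$ closed classes, distinguished by the way in which the degree is shared between the factors of a generic minimal rank factorization. We study the distance from a polynomial matrix of norm at most one to one prescribed class. For every $r$, we prove that this distance is determined, up to a cube root and a factor polynomial in $m,n,d$, by how well a right and a left minimal basis of prescribed orders can annihilate the matrix pointwise. If $r=1$ or $m=n=r+1$, the search for these bases can be replaced by two semidefinite programs of polynomial size. For these ranks we obtain a polynomial time algorithm which, given rational data and a tolerance $\eps$, certifies that the distance is at least $\eps$ or that it is at most a polynomial times $\eps^{1/3}$. In the second case, a randomized procedure in exact arithmetic constructs an approximation. When only one null space is constrained, the exponent is $1/2$. In particular, the distance from a family of complex polynomials to the families with a common divisor of any prescribed degree can be estimated in polynomial time, up to a square root and a polynomial factor, with no gap or genericity assumption.

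\medskip\noindent
\textit{Keywords:} polynomial matrix, minimal rank factorization, minimal indices, matrix nearness problem, approximate GCD, semidefinite programming

\smallskip\noindent
\textit{AMS subject classifications:} 15A22, 15A23, 15A54, 65F55, 90C22
\end{abstract}

\section{Introduction}\label{sec.intro}

A constant matrix of low rank has one discrete invariant, its rank, and the singular value decomposition tells us how far any matrix is from each value of that invariant. A polynomial matrix of low rank has further invariants. Dmytryshyn, Dopico and Van Dooren \cite{DDV} showed that a generic $m\times n$ polynomial matrix of degree $d$ and normal rank $r<\min\{m,n\}$ is a product $L(\la)R(\la)$ of two minimal bases, with the row degrees of $R(\la)$ adding up to some integer $a$ and the column degrees of $L(\la)$ adding up to $rd-a$. Each $a=0,1,\ldots,rd$ gives a closed set $\overline{\cB}_a$, which we call a \emph{factorization class}. The integer $a$ fixes the storage needed for the factors, and it also fixes the generic minimal indices found in \cite{DD}.

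One purpose of \cite{DDV} was to make nearness problems on these sets tractable. Das, Dmytryshyn, Dopico and Gulliksson \cite{DDDG} have recently followed this route: they minimize the distance to each class in turn, by alternating least squares. Other local optimization methods for nearby rank deficient polynomial matrices appear in \cite{GHL,GNNP}. Most of the literature, which starts with Byers, He and Mehrmann \cite{BHM} and is surveyed in \cite{NP}, concerns the square case $m=n=r+1$. A local method yields an upper bound for the distance. If that bound is large, we do not know whether the class is far away or the method has missed it. The singular values of the matrices $P(z)$ beyond the $r$th are of no help in telling the classes apart, since they vanish on all of them. Those of block Sylvester matrices do depend on minimal indices, but they can be exponentially smaller than the corresponding distance (Example \ref{ex.sylvester}).

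The same difficulty is familiar for a single row $P(\la)=[p_1(\la),\ldots,p_n(\la)]$. Prescribing the degrees of its factors is the \emph{approximate GCD problem}: find the nearest polynomials with a common divisor of degree $e$. The singular values of the Sylvester matrix give lower bounds \cite{CGTW}, and the certified upper bounds of \cite{EGL} need a gap between singular values of consecutive subresultant matrices. The global algorithm of \cite{KL} has a cost exponential in $e$. Semidefinite relaxations were proposed in \cite{NDG,Cif}, and the one in \cite{Cif} is exact for sufficiently small noise under a regularity assumption. Recent local methods are described in \cite{GNNP,GGPS}. We know of no earlier algorithm that takes polynomial time for every $e$ and has, on every input, an error bounded by a polynomial factor times a fixed power of the optimal error.

Our main result is a guarantee of this kind (Theorem \ref{thm.algorithm} and Corollaries \ref{cor.classes} and \ref{cor.gcd}). Let $P(\la)$ have norm at most one and coefficients with rational real and imaginary parts, and let $\eps\in(0,1)$ be rational. We give a deterministic polynomial time algorithm that returns a true statement of one of the two forms
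\begin{equation}\label{eq.alternative}
\dist(P,\cS)\ge\eps,\qquad\qquad \dist(P,\cS)\le (m+n+d)^{\kappa}\,\eps^{\theta},
\end{equation}
where $\kappa$ is an absolute constant. Here $\cS$ may be
\begin{itemize}
\item the set of rows of degree at most $d$ whose entries have a common divisor of degree $e$, for any $e$, with $\theta=1/2$;
\item any factorization class with $m=n=r+1$, or with $r=1$ and any $m,n\geq 2$, with $\theta=1/3$.
\end{itemize}
When the second statement is returned, a randomized procedure in exact arithmetic constructs a matrix in the closure of $\cS$ within the stated distance. The exponents do not depend on the size, the degree or the class. All perturbations are complex, and every coefficient up to degree $d$ may be perturbed.

The algorithm rests on a principle that holds for \emph{every} rank (Theorem \ref{thm.pointwise}). Suppose that a minimal basis nearly annihilates $P(z)$ at each point $z$, in the sense of relative residuals. Then a nearby polynomial matrix annihilates exactly a minimal basis of the same dimension and no larger order. The perturbation is at most the square root of the residual, up to a polynomial factor, and this exponent is optimal. A right and a left basis that were found independently can be made exact simultaneously, at the cost of a cube root. For intermediate ranks this gives an a posteriori certificate, but we have no efficient way of finding the bases.

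Three steps are involved. First, the search for one polynomial null vector becomes convex if several vectors are allowed to share the task. Second, a random combination of these vectors, divided by a random linear form in its own entries, has poles whose residues are approximate eigenvectors. Third, we keep a well conditioned subset of the residues and make them exact eigenvectors. The subset is selected by the maximal volume principle of rank-revealing factorizations \cite{GTZ,GE}. The use of randomness to control residues, followed by a balance between two errors, was suggested by work on approximate diagonalization \cite{Dav,BKMS}.

Section \ref{sec.prelim} collects the known results that we use. Sections \ref{sec.frames} and \ref{sec.rounding} carry out the second and third steps. Section \ref{sec.main} contains the convex relaxation and the main theorems, and Section \ref{sec.conclusions} lists what remains open.

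\section{Preliminaries}\label{sec.prelim}

We write $\CC[\la]^{m\times n}_d$ for the $m\times n$ complex polynomial matrices of degree at most $d$, where $d\ge1$. For constant matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. For $P(\la)=\sum_i\la^iP_i$ we put $\|P\|^2=\sum_i\|P_i\|^2$, and distances between polynomial matrices refer to this norm. For $z\in\CC$, let
\[
\nu_d(z)=(1+|z|^2+\cdots+|z|^{2d})^{1/2},\qquad \br{z}=\max\{1,|z|\}.
\]
Then, for $P\in\CC[\la]^{m\times n}_d$,
\begin{equation}\label{eq.eval}
\|P(z)\|\le\nu_d(z)\|P\|,\qquad \br{z}^d\le\nu_d(z)\le\sqrt{d+1}\,\br{z}^d.
\end{equation}

A matrix $B(\la)\in\CC[\la]^{n\times k}$ is a \emph{minimal basis} if $B(z)$ has full column rank for all $z\in\CC$ and so does $B_{hc}$, the matrix of the leading coefficients of its columns. Its \emph{order} is the sum of its column degrees, which is also the largest degree of its $k\times k$ minors. Each subspace of $\CC(\la)^n$ has a minimal basis, no polynomial basis of it has a smaller sum of degrees, and minimal bases of a subspace and of its annihilator have equal orders \cite{For}. The right and left \emph{minimal indices} of $P(\la)$ are the column degrees of minimal bases of the null spaces of $P(\la)$ and $P(\la)^T$. By the index sum theorem \cite{DDM}, the sum of all the minimal indices of $P\in\CC[\la]^{m\times n}_d$, plus the number of its finite and infinite eigenvalues counted with multiplicity, equals $d\cdot\rank P$.

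\begin{deff}\label{def.R}
Let $1\le k<n$ and $a\ge0$. The set $\cR_{k,a}$ consists of the matrices $Q\in\CC[\la]^{m\times n}_d$ such that $Q(\la)B(\la)=0$ for some $n\times k$ minimal basis $B(\la)$ of order at most $a$. Equivalently, $Q$ has at least $k$ right minimal indices and the $k$ smallest ones add up to at most $a$. For $1\le l<m$ and $b\ge0$, the set $\cL_{l,b}$ is defined in the same way with left minimal indices.
\end{deff}

Throughout the paper,
\[
N=m+n+d+a+b,
\]
with $b=0$ if no left null space is prescribed. We write $x\lesssim y$, or $y\gtrsim x$, if $x\le N^{\kappa}y$ for an absolute constant $\kappa$. If this symbol occurs in a hypothesis, the constant in the conclusion depends only on the one in the hypothesis. Since $N\ge2$, constant factors are absorbed.

A \emph{Gaussian} vector or matrix has independent entries with density $\pi^{-1}e^{-|t|^2}$ on $\CC$. Such an entry lies in a given disc of radius $\tau$ with probability at most $\tau^2$.

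\subsection{The companion pencil}

For $P\in\CC[\la]^{m\times n}_d$, put
\[
C_P(\la)=\begin{bmatrix}
P_0&P_1&\cdots&P_{d-1}+\la P_d\\
\la I_n&-I_n\\
&\ddots&\ddots\\
&&\la I_n&-I_n
\end{bmatrix},
\qquad
\Lambda_j(\la)=\begin{bmatrix}I_n\\ \la I_n\\ \vdots\\ \la^jI_n\end{bmatrix},
\]
with $C_P=P$ if $d=1$. We need the following form of the backward error analysis of Dopico, Lawrence, P\'erez and Van Dooren.

\begin{theo}\label{thm.backward}{\rm\cite[Section 5]{DLPV}}
There is an absolute constant $\kappa_0$ with the following property. If $\|P\|\le1$ and $\widetilde C(\la)$ is a pencil with $\|\widetilde C-C_P\|\le(2d)^{-\kappa_0}$, then there is $Q\in\CC[\la]^{m\times n}_d$ with
\[
\|Q-P\|\le(2d)^{\kappa_0}\|\widetilde C-C_P\|
\]
such that $\widetilde C$ and $Q$ have the same left minimal indices, and the right minimal indices of $\widetilde C$ are those of $Q$ increased by $d-1$.
\end{theo}

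The matrix $Q$ comes from a linear least squares problem. It is the first block row of $\widetilde C$ multiplied by $\widetilde\Lambda$, where $\widetilde\Lambda$ is the matrix of degree at most $d-1$ nearest to $\Lambda_{d-1}$ that is annihilated by the other block rows.

\subsection{Factorization classes}

Let $0<r<\min\{m,n\}$ and $0\le a\le rd$. We denote by $\cB_a$ the set of products $L(\la)R(\la)$ of an $m\times r$ and an $r\times n$ polynomial matrix such that the row degrees of $R(\la)$ differ by at most one and add up to $a$, and the degrees of the $i$th column of $L(\la)$ and the $i$th row of $R(\la)$ add up to $d$ for each $i$. We denote by $\cO_a$ the set of matrices in $\CC[\la]^{m\times n}_d$ of rank $r$ whose right minimal indices differ by at most one and add up to $a$, and whose left minimal indices differ by at most one and add up to $rd-a$.

\begin{theo}\label{thm.known}
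\begin{itemize}
\item[\rm(i)] {\rm\cite[Theorems 4.8 and 4.17]{DDV}} $\overline{\cB}_a=\overline{\cO}_a$, and the union of these $rd+1$ sets consists of all matrices in $\CC[\la]^{m\times n}_d$ of rank at most $r$.
\item[\rm(ii)] {\rm\cite{DDL}} If $d=1$, then $\overline{\cO}_a$ contains every pencil strictly equivalent to one whose nonzero entries are covered by $a$ rows and $r-a$ columns.
\end{itemize}
\end{theo}

The next lemma splits membership in a class into a right condition and a left condition.

\begin{lem}\label{lem.class}
If $a+b=rd$, then $\cO_a\subseteq\cR_{n-r,a}\cap\cL_{m-r,b}\subseteq\overline{\cB}_a$. In particular, $\overline{\cB}_a$ is the closure of this intersection.
\end{lem}

\begin{proof}
The first inclusion is clear. Let $Q$ be in the intersection. After scaling, $\|Q\|\le1$. Put $p=a+(n-r)(d-1)$, so that $p+b=r+n(d-1)$. The Kronecker form of $C_Q$ contains $n-r$ right singular blocks with $p'\le p$ rows in total, and $m-r$ left singular blocks with $b'\le b$ columns in total. The other blocks form a square pencil of size $(p-p')+(b-b')$. Its generalized Schur form is upper triangular, so it is covered by its first $p-p'$ rows and last $b-b'$ columns.

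By Theorem \ref{thm.known}-(ii), $C_Q$ is a limit of pencils of rank $p+b$ whose right and left minimal indices add up to $p$ and $b$, and differ by at most one within each list. Theorem \ref{thm.backward} turns these pencils into matrices in $\cO_a$ that converge to $Q$.
\end{proof}

\section{Approximate null spaces with controlled poles}\label{sec.frames}

A polynomial vector can be extremely small near some points and of moderate size elsewhere. We remove this variation by dividing it by a random scalar polynomial. The first lemma bounds the residues of the quotient.

\begin{lem}\label{lem.koebe}
Let $f(\la)\in\CC[\la]^M$ have degree at most $a$, let $Z\subset\CC$ be finite and nonempty, let $g\in\CC^M$ be Gaussian, and put $q=g^Tf$. For every $K>0$, outside an event of probability at most $16M(2a+1+|Z|)/K^2$, all the roots $z$ of $q$ satisfy
\[
\max_i|f_i(z)|\le K\,|q'(z)|\,\dist(z,Z).
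\]
\end{lem}

\begin{proof}
Fix $i$ with $f_i\ne0$, and condition on the entries of $g$ other than $t=g_i$. Then $q=f_0+tf_i$ for a fixed polynomial $f_0$. Regard $\phi=-f_0/f_i$ as a map of the Riemann sphere. Let $E$ consist of its values on $Z\cup\{\infty\}$ and, if it is not constant, its critical values. Then $|E|\le2a+1+|Z|$. Except with probability $16|E|/K^2$, the open disc $D$ with center $t$ and radius $4/K$ misses $E$.

Assume that it does, and let $z$ be a root of $q$ with $f_i(z)\ne0$. Then $\phi(z)=t$, so $\phi$ is not constant. It has a univalent inverse branch $h:D\to\CC\setminus Z$ with $h(t)=z$. From $\phi-t=-q/f_i$ we get $h'(t)=-f_i(z)/q'(z)$. By Koebe's one-quarter theorem \cite{Dur}, $h(D)$ contains the open disc with center $z$ and radius $|h'(t)|/K$. Hence $|h'(t)|\le K\dist(z,Z)$. A union bound over $i$ completes the proof.
\end{proof}

We will apply this lemma to $q=\psi^TXg$, where $X(\la)$ is a matrix and both $\psi$ and $g$ are random. Each of the vectors $X(z)g$ and $\psi^TX(z)$ may vanish somewhere. The second lemma shows that they are unlikely to be small at the same point.

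\begin{lem}\label{lem.net}
Let $X(\la)\in\CC[\la]^{n\times M}$ have degree at most $a$, with $M\lesssim1$ and $X(z)\ne0$ for all $z\in\CC$. Let $g\in\CC^M$ and $\psi\in\CC^n$ be independent and Gaussian. With probability at least $9/10$, we have $\|g\|,\|\psi\|\lesssim1$ and
\[
\|X(z)\|\lesssim\|X(z)g\|+\|\psi^TX(z)\|\qquad\text{for all } z\in\CC.
\]
\end{lem}

\begin{proof}
Let $s(z,w)$ be the sine of the angle between the complex lines spanned by $X(z)$ and $X(w)$. It satisfies the triangle inequality and extends to the Riemann sphere. Suppose first that $X$ is not constant. The positive measure $\mu=(4\pi)^{-1}\nabla^2\log\|X(z)\|^2$ has total mass $\deg X$. For $0<\tau<1$ and $w\in\CC$, the set $D=\{z:s(z,w)<\tau\}$ satisfies
\begin{equation}\label{eq.lelong}
\mu(D)\ge\tau^2.
\end{equation}
This is a form of Lelong's inequality, and we recall the argument. Write $X(z)=f(z)U+X^\perp(z)$, where $U=X(w)/\|X(w)\|$ and $X^\perp(z)$ is orthogonal to $U$. The function $v=\log\|X^\perp/f\|^2$ is subharmonic near $\overline D$, and $(4\pi)^{-1}\nabla^2v$ has mass at least one at $w$. Moreover $s(z,w)^2=e^v/(1+e^v)$, and $\mu=(4\pi)^{-1}\nabla^2\log(1+e^v)$ on $D$. If $\tau$ is a regular value, Green's formula gives
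\[
\mu(D)=\frac{\tau^2}{4\pi}\int_{\partial D}\partial_nv\ge\tau^2.
\]
The other values of $\tau$ follow by approximation from below.

By \eqref{eq.lelong}, a family of points with pairwise values of $s$ at least $2\tau$ has at most $a/\tau^2$ members. Taking a maximal family, we obtain at most $(a+1)/\tau^2$ matrices $U$ of unit norm such that each $X(z)/\|X(z)\|$ is within $3\tau$ of one of them, up to a scalar of modulus one. This last statement also holds if $X$ is constant.

Put $K^2=20(n+M)$. With probability at least $19/20$, both $\|g\|$ and $\|\psi\|$ are at most $K$. Each $U$ has a row of norm at least $n^{-1/2}$ and a column of norm at least $M^{-1/2}$. So the probability that $\|Ug\|$ and $\|\psi^TU\|$ are both at most $6K\tau$ does not exceed $nM(6K\tau)^4$. The sum over all $U$ is at most $(a+1)nM(6K)^4\tau^2$, and we choose $\tau\gtrsim1$ to make it equal to $1/20$. Outside these events,
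\[
\max\{\|X(z)g\|,\|\psi^TX(z)\|\}\ge3K\tau\|X(z)\|\qquad\text{for all }z.\qedhere
\]
\end{proof}

The following definition lists the properties that will be needed in Section \ref{sec.rounding}. The quotient $W/q$ is the approximate null space basis, and $X$ serves only to measure sizes.

\begin{deff}\label{def.frame}
Let $P\in\CC[\la]^{m\times n}_d$, let $\eps>0$, and let $Z\subset\CC$ be a finite set containing $0$. A \emph{frame} for $P$ of type $(k,a)$ and accuracy $\eps$, relative to $Z$, consists of a nonzero scalar polynomial $q$ with simple roots, a matrix $W\in\CC[\la]^{n\times k}$, a polynomial matrix $X$, and a constant matrix $\Psi\in\CC^{k\times n}$, such that $\max\{\deg W,\deg X\}\le\deg q\le a$ and
\begin{itemize}
\item[\rm(F1)] $\Psi W=qI_k$, $\|\Psi\|\lesssim1$, and $\rank W(z)\le1$ at each root $z$ of $q$;
\item[\rm(F2)] $\|W(z)\|\lesssim\|X(z)\|$ and $\|P(z)W(z)\|\lesssim\eps\br{z}^d\|X(z)\|$ for all $z\in\CC$;
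\item[\rm(F3)] $\|(X/q)(\infty)\|\lesssim1$, and $\|X(z)\|\lesssim|q'(z)|\dist(z,Z)$ at each root $z$ of $q$.
\end{itemize}
\end{deff}

For the two extreme values of $k$, a single polynomial vector describes the null space. If $k=1$, it spans the null space. If $k=n-1$, it spans the row space. To treat both cases together, let $p_1^T,\ldots,p_m^T$ be the rows of $P$ and define the polynomial matrix $T_P$ by
\begin{equation}\label{eq.T}
T_P\,x=Px\quad\text{if }k=1,\qquad\qquad T_P\,x=(p_i\wedge x)_{i=1}^m\quad\text{if }k=n-1>1.
\end{equation}
Here $p\wedge x$ is the vector of $2\times2$ minors of $[p,\ x]$. The map $P\mapsto T_P$ is linear. Since $\|p\wedge x\|\le\|p\|\|x\|$, the coefficient of $\la^i$ in $T_P$ has spectral norm at most $\|P_i\|$.

\begin{theo}\label{thm.frames}
Let $Z\subset\CC$ contain $0$ and have at most $N$ elements. Assume that one of the following is given:
\begin{itemize}
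\item[\rm(i)] an $n\times k$ minimal basis $B(\la)$ of order at most $a$ such that $\|P(z)x\|\le\eps\nu_d(z)\|x\|$ for all $z\in\CC$ and $x\in\range B(z)$;
\item[\rm(ii)] for $k\in\{1,n-1\}$, a matrix $X(\la)$ as in Lemma \ref{lem.net} such that $\|T_P(z)X(z)\|\lesssim\eps\br{z}^d\|X(z)\|$ for all $z\in\CC$.
\end{itemize}
Then a random construction gives, with probability at least $3/4$, a frame for $P$ of type $(k,a)$ and accuracy $\eps$ relative to $Z$.
\end{theo}

\begin{proof}
Case (i). Let $\Psi$ be Gaussian, and put $q=\det(\Psi B)$ and $W=X=B\adj(\Psi B)$. Then $\Psi W=qI_k$ and (F2) holds. The adjugate of a singular matrix has rank at most one, which gives the rank condition in (F1). The entry $W_{ji}$ is obtained from $q$ by replacing the $i$th row $\psi_i^T$ of $\Psi$ with the $j$th unit row. So the entries of $W$ are combinations of maximal minors of $B$, the $i$th column $W_{*i}$ does not depend on $\psi_i$, and $q=\psi_i^TW_{*i}$.

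Almost surely, $\deg q$ is the order of $B$ and $(W/q)(\infty)=B_{hc}(\Psi B_{hc})^{-1}$. This matrix does not change if the columns of $B_{hc}$ are orthonormalized. Its norm is therefore that of the inverse of a $k\times k$ Gaussian matrix. With probability at least $9/10$, both this norm and $\|\Psi\|$ are $\lesssim1$. Applying Lemma \ref{lem.koebe} to $f=W_{*i}$ and $g=\psi_i$ for each $i$ gives the rest of (F3), with probability at least $9/10$.

By (F3), a multiple root $z$ of $q$ would satisfy $W(z)=0$, that is, $\rank\Psi B(z)\le k-2$. This is impossible if $k=1$. If $k\ge2$, it is a condition of complex codimension four on $\Psi$ for each $z$, so almost surely it holds for no $z$.

\medskip
Case (ii). Take $g$ and $\psi$ as in Lemma \ref{lem.net}, and put $x=Xg$ and $q=\psi^Tx$. Apply Lemma \ref{lem.koebe} to $f=Xg$ with $g$ fixed, and to $f=X^T\psi$ with $\psi$ fixed, allowing a failure probability of $1/100$ each time. Together with Lemma \ref{lem.net}, this gives the bound at the roots in (F3). The roots are simple because $X$ does not vanish. If $X_*$ is the leading coefficient of $X$, then $|\psi^TX_*g|\gtrsim\|X_*g\|\gtrsim\|X_*\|$ with probability at least $49/50$. So $\deg q=\deg X$ and (F3) holds.

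If $k=1$, take $W=x$ and $\Psi=\psi^T$. Then (F1) and (F2) are immediate. If $k=n-1>1$, choose $E\in\CC^{n\times(n-1)}$ with $E^*E=I$ and $E^*\psi=0$, and take
\[
W=(qI_n-\psi x^T)E,\qquad\Psi=E^*.
\]
Then (F1) holds. The $i$th row of $PW$ is $\psi^T(xp_i^T-p_ix^T)E$, so $\|P(z)W(z)\|\lesssim\|T_P(z)X(z)\|$. This gives (F2).
\end{proof}

\section{From approximate to exact null spaces}\label{sec.rounding}

Eigenvectors of a regular pencil for distinct eigenvalues are linearly independent. We first show that a suitably normalized linear relation among \emph{approximate} eigenvectors forces a nearby pencil to have small minimal indices.

In Definition \ref{def.relation} and Lemma \ref{lem.pencil}, $C(\la)=C_0+\la C_1$ is a pencil whose norm and sizes are $\lesssim1$, and $0<\eps\le1$. We fix two points with $|\alpha|,|\beta|\le2$ and $|\alpha-\beta|\gtrsim1$. Any pencil $\Delta$ is determined by its values at these points, and $\|\Delta\|\lesssim\|\Delta(\alpha)\|+\|\Delta(\beta)\|$.

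\begin{deff}\label{def.relation}
A \emph{relation} of type $(k,p)$ for $C$, where $p\lesssim1$, consists of matrices $X_0,X_1$ with $k$ columns, a matrix $\Psi$, and at most $p$ triples $(z_j,v_j,b_j)$ formed by a point of $\CC$ and two vectors. The norms of all these matrices and vectors are $\lesssim1$, and
\begin{gather*}
X_1-X_0=\sum_jv_jb_j^T,\qquad\Psi X_0=I_k,\qquad\Psi v_j=0,\\
\|C(\alpha)X_0\|\lesssim\eps,\qquad\|C(\beta)X_1\|\lesssim\eps,\qquad\|C(z_j)v_j\|\lesssim\eps.
\end{gather*}
\end{deff}

\begin{lem}\label{lem.pencil}
Suppose that $C$ has a relation of type $(k,p)$.
\begin{itemize}
\item[\rm(i)] There is a pencil $\widetilde C\in\cR_{k,p}$ with $\|\widetilde C-C\|\lesssim\eps^{1/2}$.
\item[\rm(ii)] Suppose also that $C^T$ has a relation of type $(l,b)$, with vectors $u_i$ in the role of the $v_j$, and that
\begin{equation}\label{eq.cross}
|u_i^TC(\alpha)v_j|+|u_i^TC(\beta)v_j|\lesssim\eps\qquad\text{for all }i,j.
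\end{equation}
Then there is a pencil $\widetilde C\in\cR_{k,p}\cap\cL_{l,b}$ with $\|\widetilde C-C\|\lesssim\eps^{1/3}$.
\end{itemize}
\end{lem}

\begin{proof}
Proof of item (i). Fix $\delta\in[\eps,1]$. For a set $S$ of indices, let $V$ have the columns $v_j$, $j\in S$. Start from $S=\emptyset$. Add an index $j$ whenever $v_j$ is at distance more than $2\delta$ from $\range V$. Delete an index $j$ whenever $v_j$ is at distance less than $\delta/2$ from the span of the other columns of $V$. Each move more than doubles the quantity $\delta^{-|S|}\det(V^*V)^{1/2}$, which starts at $1$ and is at most $(N^\kappa/\delta)^p$. So the process stops after $O(p\log(N/\delta))$ moves.

At that stage, each $v_j$ is within $2\delta$ of $\range V$. Also $\|V^\dagger\|\lesssim1/\delta$, because the norms of the rows of the pseudoinverse $V^\dagger$ are the reciprocals of the distances from each column of $V$ to the span of the others. Put
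\[
\widetilde X_1=X_0+VV^\dagger(X_1-X_0).
\]
Then $\|\widetilde X_1-X_1\|\lesssim\delta$, so $\|C(\beta)\widetilde X_1\|\lesssim\delta$. Since $\Psi V=0$ and $\Psi X_0=\Psi\widetilde X_1=I_k$, the subspace
\[
\cX=\range[V,\ X_0]=\range[V,\ \widetilde X_1]
\]
has dimension $|S|+k$. Let $E=[C(z_j)v_j]_{j\in S}\,V^\dagger$, and define a pencil $\Delta_R$ by
\[
\Delta_R(\alpha)=E(I-X_0\Psi)+C(\alpha)X_0\Psi,\qquad
\Delta_R(\beta)=E(I-\widetilde X_1\Psi)+C(\beta)\widetilde X_1\Psi.
\]
It satisfies
\begin{equation}\label{eq.DeltaR}
\|\Delta_R\|\lesssim\eps/\delta+\delta.
\end{equation}
For $j\in S$, the vector $\Delta_R(\la)v_j$ equals $C(z_j)v_j$ at $\alpha$ and at $\beta$, hence for all $\la$. Therefore
\[
(C-\Delta_R)(\la)v_j=(\la-z_j)C_1v_j,\qquad(C-\Delta_R)(\alpha)X_0=0,\qquad(C-\Delta_R)(\beta)\widetilde X_1=0.
\]
It follows that both coefficients of $C-\Delta_R$ map $\cX$ into $\range(C_1V)$, which has dimension at most $|S|$. By the index sum theorem, the restriction of $C-\Delta_R$ to $\cX$ has at least $k$ right minimal indices, and their sum is at most $|S|\le p$. So there is a minimal basis $B_R(\la)$ with $k$ columns, with order at most $p$ and with values in $\cX$, such that $(C-\Delta_R)B_R=0$. Item (i) follows by taking $\delta=\eps^{1/2}$.

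\medskip
Proof of item (ii). Carry out the same construction for $C^T$, with the same $\delta$. Denote the objects corresponding to $V,X_0,\widetilde X_1,\cX,B_R$ by $U,Y_0,\widetilde Y_1,\cY,B_L$. We obtain a pencil $\Delta_L$, bounded as in \eqref{eq.DeltaR}, with $B_L^T(C-\Delta_L)=0$.

Let $x\in\cX$ and $y\in\cY$ be unit vectors. We can write $x=\widetilde X_1\xi'+V\xi$ with $\xi'=\Psi x$. Then $\|\xi'\|\lesssim1$, $\|V\xi\|\lesssim1$ and $\|\xi\|\lesssim1/\delta$. Write $y=\widetilde Y_1\eta'+U\eta$ in the same way. By \eqref{eq.cross},
\[
|y^TC(\beta)x|\le|y^TC(\beta)\widetilde X_1\xi'|+|\eta'^T\widetilde Y_1^TC(\beta)V\xi|+|\eta^TU^TC(\beta)V\xi|\lesssim\delta+\eps/\delta^2.
\]
Using $X_0$ and $Y_0$ gives the same bound at $\alpha$. Let $\Pi$ be the orthogonal projector onto $\cX$, and let $\Gamma$ be the transpose of the orthogonal projector onto $\cY$. We have shown that $\|\Gamma C\Pi\|\lesssim\delta+\eps/\delta^2$. Define
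\[
\widetilde C=C-\Gamma C\Pi-(I-\Gamma)\Delta_R\Pi-\Gamma\Delta_L(I-\Pi).
\]
Then
\[
\widetilde C\Pi=(I-\Gamma)(C-\Delta_R)\Pi,\qquad\Gamma\widetilde C=\Gamma(C-\Delta_L)(I-\Pi).
\]
Since $\Pi B_R=B_R$ and $B_L^T\Gamma=B_L^T$, we get $\widetilde CB_R=0$ and $B_L^T\widetilde C=0$. Finally $\|\widetilde C-C\|\lesssim\delta+\eps/\delta^2$, and we take $\delta=\eps^{1/3}$.
\end{proof}

The residue theorem turns frames into relations for the companion pencil. This yields the key technical result of the paper.

\begin{theo}\label{thm.rounding}
Let $P\in\CC[\la]^{m\times n}_d$, $\|P\|\le1$ and $0<\eps\le1$. Let $(q,W,X,\Psi)$ be a frame for $P$ of type $(k,a)$ and accuracy $\eps$, relative to $\{0\}$.
\begin{itemize}
\item[\rm(i)] There is $Q\in\cR_{k,a}$ with $\|Q-P\|\lesssim\eps^{1/2}$.
\item[\rm(ii)] Suppose also that $(q_L,W_L,Y,\Psi_L)$ is a frame for $P^T$ of type $(l,b)$ and accuracy $\eps$, relative to the set formed by $0$ and the roots of $q$. Then there is $Q\in\cR_{k,a}\cap\cL_{l,b}$ with $\|Q-P\|\lesssim\eps^{1/3}$.
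\end{itemize}
\end{theo}

\begin{proof}
Put $C=C_P$, $G=W/q$ and $F=W_L/q_L$. For item (i), omit everything that concerns the left frame.

\medskip
\emph{Step 1: two circles away from the poles.} There are at most $N$ roots of $qq_L$. So $[1,1+1/d]$ contains an open interval of length $1/(d(N+1))$ that contains none of their moduli. Let $\varrho<\varrho'$ be its points of trisection. If $|\la|\in\{\varrho,\varrho'\}$, then $|\la|^d\le3$, and every root $z$ satisfies $\bigl||\la|-|z|\bigr|\gtrsim\br{z}$. By (F3), the residue of $X/q$ or $Y/q_L$ at a pole $z$ has norm $\lesssim|z|$. The partial fraction expansions now show that $\|X/q\|\lesssim1$ and $\|Y/q_L\|\lesssim1$ on both circles. By (F2), on these circles
\begin{equation}\label{eq.circles}
\|G(\la)\|,\ \|F(\la)\|\lesssim1,\qquad\|P(\la)G(\la)\|,\ \|F(\la)^TP(\la)\|\lesssim\eps.
\end{equation}
Let $\omega(\la)=\la^{d+1}-\varrho^{d+1}$, let $\alpha\ne\beta$ be two of its roots, and put
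\[
\chi(\la)=\frac1{\la-\alpha}-\frac1{\la-\beta}=\frac{\alpha-\beta}{(\la-\alpha)(\la-\beta)}.
\]
Note that $|\alpha-\beta|\gtrsim1$. At each root $z$ of $qq_L$ we have $|\omega(z)|\gtrsim\br{z}^{d+1}$ and $|\chi(z)|\lesssim\br{z}^{-2}$.

\medskip
\emph{Step 2: a relation for $C$.} The rational matrix
\[
\Theta=(\alpha-\beta)\,\Lambda_{d-1}G/\omega
\]
has only simple poles and is $O(\la^{-2})$ at infinity, so its residues add up to zero. Let $X_0$ and $-X_1$ be its residues at $\alpha$ and $\beta$. At a root of $q$ the residue has rank at most one, and we write it as $v_jb_j^T$ with $\|b_j\|=1$. At each of the other $d-1$ roots of $\omega$, we write the residue column by column as a sum of $k$ such terms. Let $z_j$ be the pole that the $j$th term comes from. Then $X_1-X_0=\sum_jv_jb_j^T$, with at most $p=a+k(d-1)$ terms.

The polynomial $\chi\omega/(\alpha-\beta)=\sum_{i=0}^{d-1}\gamma_i\la^i$ has coefficients $\gamma_i=(\alpha^{d-i}-\beta^{d-i})/(\alpha-\beta)$, so $|\gamma_i|\lesssim1$. With $\widehat\Psi=[\gamma_0\Psi,\ldots,\gamma_{d-1}\Psi]$ we have $\widehat\Psi\Theta=\chi I_k$. Taking residues gives $\widehat\Psi X_0=I_k$ and $\widehat\Psi v_j=0$.

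The first block of $C\Lambda_{d-1}$ is $P$ and the others vanish. So \eqref{eq.circles} gives $\|X_0\|,\|X_1\|\lesssim1$ and $\|C(\alpha)X_0\|,\|C(\beta)X_1\|\lesssim\eps$. Moreover
\begin{equation}\label{eq.vj}
\|v_j\|\lesssim\br{z_j}^{-1},\qquad\|C(z_j)v_j\|\lesssim\eps.
\end{equation}
At the roots of $\omega$ this follows from \eqref{eq.circles}. At the roots of $q$ it follows from (F2), the bound $\|X(z_j)\|/|q'(z_j)|\lesssim\br{z_j}$, and the lower bound for $|\omega(z_j)|$. We have obtained a relation of type $(k,p)$ for $C$.

\medskip
\emph{Step 3: a relation for $C^T$.} Let $H_i=P_i+\la P_{i+1}+\cdots+\la^{d-i}P_d$, and put
\[
H^+=[I_m,\ H_1,\ldots,H_{d-1}],\qquad H^-=H^+-[0,\ \la^{-1}P,\ldots,\la^{1-d}P].
\]
Direct multiplication gives
\begin{equation}\label{eq.horner}
H^+C=[P,\ 0,\ldots,0],\qquad H^-C=[0,\ldots,0,\ \la^{1-d}P].
\end{equation}
We have $\|H^+(\la)\|\lesssim1$ for $|\la|\le\varrho'$. Since $H_i-\la^{-i}P=-\sum_{j<i}\la^{j-i}P_j$, we also have $\|H^-(\la)\|\lesssim1$ for $|\la|\ge\varrho'$.

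Consider the residues of $\chi F^TH^+$ inside the circle $|\la|=\varrho'$, and those of $\chi F^TH^-$ outside it. The second function is $O(\la^{-2})$ at infinity. So the sum of all these residues is
\begin{equation}\label{eq.contour}
\frac1{2\pi\mathrm{i}}\oint_{|\la|=\varrho'}\chi F^T(H^+-H^-)\,d\la,
\end{equation}
whose norm is $\lesssim\eps$ by \eqref{eq.circles}. The residue at $\alpha$ is $Y_0^T:=F(\alpha)^TH^+(\alpha)$, and the residue at $\beta$ is $-F(\beta)^TH^+(\beta)$. Write the residue at a root $w_i$ of $q_L$ as $c_iu_i^T$ with $\|c_i\|=1$, and define $Y_1=Y_0+\sum_iu_ic_i^T$. Then $Y_1^T-F(\beta)^TH^+(\beta)$ equals \eqref{eq.contour}. From \eqref{eq.circles} and \eqref{eq.horner} we obtain $\|Y_0\|,\|Y_1\|\lesssim1$ and $\|Y_0^TC(\alpha)\|,\|Y_1^TC(\beta)\|\lesssim\eps$.

Since $\Psi_LF=I_l$, the matrix $\widehat\Psi_L=[\Psi_L,0,\ldots,0]$ satisfies $\widehat\Psi_LY_0=I_l$ and $\widehat\Psi_Lu_i=0$. Put $t_i=\|Y(w_i)\|/|q_L'(w_i)|$. By (F2) and \eqref{eq.horner},
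\begin{equation}\label{eq.ui}
\|u_i\|\lesssim t_i\br{w_i}^{-2},\qquad\|u_i^TC(w_i)\|\lesssim\eps\,t_i\br{w_i}^{-1}.
\end{equation}
As $t_i\lesssim|w_i|$ by (F3), we have a relation of type $(l,b)$ for $C^T$.

\medskip
\emph{Step 4: condition \eqref{eq.cross}.} We have $t_i\lesssim|w_i-z_j|$ for all $i$ and $j$. If $z_j$ is a root of $q$, this is (F3) for the left frame. If $z_j$ is a root of $\omega$, it holds because $|w_i-z_j|\gtrsim\br{w_i}$. In particular $u_i=0$ if $w_i=z_j$, and we may assume $w_i\ne z_j$. The polynomial $\ell(\la)=u_i^TC(\la)v_j$ has degree at most one, so
\[
\ell(\la)=\frac{(\la-w_i)\,\ell(z_j)-(\la-z_j)\,\ell(w_i)}{z_j-w_i}.
\]
By \eqref{eq.vj} and \eqref{eq.ui},
\[
|\ell(z_j)|\lesssim\eps\,t_i\br{w_i}^{-2},\qquad|\ell(w_i)|\lesssim\eps\,t_i\br{w_i}^{-1}\br{z_j}^{-1}.
\]
Hence $|\ell(\alpha)|+|\ell(\beta)|\lesssim\eps\,t_i/|z_j-w_i|\lesssim\eps$.

\medskip
\emph{Step 5: conclusion.} Lemma \ref{lem.pencil} gives a pencil $\widetilde C$ with $\|\widetilde C-C\|\lesssim\eps^\theta$, where $\theta=1/2$ for item (i) and $\theta=1/3$ for item (ii). Its $k$ smallest right minimal indices add up to at most $a+k(d-1)$. For item (ii), its $l$ smallest left minimal indices add up to at most $b$. If $\|\widetilde C-C\|\le(2d)^{-\kappa_0}$, Theorem \ref{thm.backward} provides $Q$. Otherwise $\eps^\theta\gtrsim1$, and we take $Q=0$.
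\end{proof}

\section{The distance to a factorization class and related results}\label{sec.main}

In this section $\kappa$ denotes an absolute constant, large enough for all the statements.

\subsection{Bounds for arbitrary rank}

For $P\in\CC[\la]^{m\times n}_d$, define
\[
\rho_{k,a}(P)=\inf_B\ \sup_{z\in\CC}\ \max_{0\ne x\in\range B(z)}\frac{\|P(z)x\|}{\nu_d(z)\|x\|},
\]
where $B$ runs over the $n\times k$ minimal bases of order at most $a$.

\begin{theo}\label{thm.pointwise}
Let $P\in\CC[\la]^{m\times n}_d$ with $\|P\|\le1$, and let $1\le k<n$ and $a\ge0$.
\begin{itemize}
\item[\rm(i)] $\rho_{k,a}(P)\le\dist(P,\cR_{k,a})\le N^\kappa\rho_{k,a}(P)^{1/2}$.
\item[\rm(ii)] If $1\le l<m$, $b\ge0$ and $\rho=\max\{\rho_{k,a}(P),\rho_{l,b}(P^T)\}$, then
\[
\rho\le\dist(P,\cR_{k,a}\cap\cL_{l,b})\le N^\kappa\rho^{1/3}.
\]
\end{itemize}
For $0<r<\min\{m,n\}$, $a\le rd$, $k=n-r$, $l=m-r$ and $b=rd-a$, the distance in item {\rm(ii)} is $\dist(P,\overline{\cB}_a)$.
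\end{theo}

\begin{proof}
If $QB=0$, then $P(z)x=(P-Q)(z)x$ for $x\in\range B(z)$. So \eqref{eq.eval} gives the lower bounds. For the upper bounds, take any $\eps$ larger than $\rho_{k,a}(P)$ or $\rho$, respectively. We may assume $\eps\le1$, since $0$ lies in all our sets. Theorem \ref{thm.frames}-(i) gives a frame for $P$ relative to $\{0\}$. For item (ii), it then gives a frame for $P^T$ relative to $0$ and the roots of the first denominator. Apply Theorem \ref{thm.rounding}. The last assertion is Lemma \ref{lem.class}.
\end{proof}

One consequence is that a matrix near two classes is near a single matrix lying in all the classes between them.

\begin{cor}\label{cor.interval}
Let $\|P\|\le1$, $0<r<\min\{m,n\}$, $0\le a_1\le a_2\le rd$ and $\eps>0$. If $P$ is within $\eps$ of both $\overline{\cB}_{a_1}$ and $\overline{\cB}_{a_2}$, then it is within $(m+n+d)^\kappa\eps^{1/3}$ of $\bigcap_{a_1\le a\le a_2}\overline{\cB}_a$.
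\end{cor}

\begin{proof}
The lower bounds in Theorem \ref{thm.pointwise} give $\rho_{n-r,a_1}(P)\le\eps$ and $\rho_{m-r,rd-a_2}(P^T)\le\eps$. Apply the upper bound to $\cR_{n-r,a_1}\cap\cL_{m-r,rd-a_2}$. By Lemma \ref{lem.class}, this set is contained in each of the classes.
\end{proof}

The next two examples show that the square root in Theorem \ref{thm.pointwise}-(i) cannot be improved, and that the pointwise residual cannot be replaced by the residual of the coefficients.

\begin{example}\label{ex.sharp}
This example is modeled on Rao's counterexample for ideals of bounded analytic functions \cite{Rao}. For small $t>0$, let
\[
P(\la)=\begin{bmatrix}\la^d&t\\ t\la^{d-1}&0\end{bmatrix},\qquad x(\la)=\begin{bmatrix}t\\-\la^d\end{bmatrix}.
\]
Then $\|P(z)x(z)\|=t^2|z|^{d-1}$ and $\|x(z)\|\ge t^{1/d}|z|^{d-1}$. Hence $\rho_{1,d}(P)\le t^{2-1/d}$.

On the other hand, $\dist(P,\cR_{1,d})\ge c_dt$ for some $c_d>0$ and all small $t$. Otherwise, along a sequence $t\to0$, there would be $\Delta=o(t)$ with $\det(P+\Delta)=0$, that is,
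\[
(\la^d+\Delta_{11})\Delta_{22}=t^2\la^{d-1}+o(t^2).
\]
This forces $\Delta_{22}=O(t^2)$. The coefficient of $\la^{d-1}$ on the left is then $o(t^3)$, a contradiction. Since $\|P\|\to1$, no exponent larger than $1/2$ works for all $d$, even with a constant that depends arbitrarily on $d$. \qed
\end{example}

\begin{example}\label{ex.sylvester}
Let $P(\la)=\la[I_m,\ 0]-\frac12[0,\ I_m]$, of size $m\times(m+1)$. The vector
\[
x=(0,\ 2^{1-m},\ 2^{2-m}\la,\ \ldots,\ \la^{m-1})^T
\]
has $\|x\|\ge1$ and $\|Px\|=2^{-m}$. So the block Sylvester matrix that tests membership in $\cR_{1,m-1}$ has a singular value at most $2^{-m}$.

The matrix $P(z)P(z)^*$ is tridiagonal Toeplitz, and its smallest eigenvalue is
\[
|z|^2+\tfrac14-|z|\cos\tfrac{\pi}{m+1}\ \ge\ \bigl(|z|^2+\tfrac14\bigr)\bigl(1-\cos\tfrac{\pi}{m+1}\bigr)\ \ge\ \frac{\nu_1(z)^2}{2(m+1)^2}.
\]
By the index sum theorem, each pencil in $\cR_{1,m-1}$ has rank less than $m$ at some finite or infinite point. Therefore $\dist(P,\cR_{1,m-1})\ge1/(\sqrt2(m+1))$. \qed
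\end{example}

\subsection{A polynomial time algorithm for the extreme ranks}

Let $k\in\{1,n-1\}$, and let $T_P$ be as in \eqref{eq.T}. For a polynomial matrix $F=\sum_{i=0}^{a+d}\la^iF_i$, define the Gram matrix $\cG(F)=[\tr(F_i^*F_j)]_{i,j=0}^{a+d}$. Thus
\begin{equation}\label{eq.gram}
\xi^*\cG(F)\xi=\Bigl\|\sum_i\xi_iF_i\Bigr\|^2\qquad\text{for all }\xi\in\CC^{a+d+1}.
\end{equation}
Let $X(\la)$ have $n$ rows and degree at most $a$, and let $\mathbf X$ be the constant matrix obtained by stacking its coefficients. The Hermitian matrix
\[
\Phi_\eps(\Omega)=\cG(T_PX)-\eps^2\,\cG(\Lambda_dX)
\]
depends only on $\Omega=\mathbf X\mathbf X^*$, and it does so linearly. So
\begin{equation}\label{eq.sdp}
\phi_{k,a}(P,\eps)=\min\{t\in\mathbb R:\ \Phi_\eps(\Omega)\preceq tI,\ \ \Omega\succeq0,\ \ \tr\Omega=1\}
\end{equation}
is a semidefinite program, with blocks of sizes $a+d+1$ and $n(a+1)$.

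\begin{lem}\label{lem.sdp}
Let $\|P\|\le1$, $0<\eps\le1/N$ and $\eta=(\eps/2)^{a+1}$.
\begin{itemize}
\item[\rm(i)] If $\dist(P,\cR_{k,a})<\eps$, then $\phi_{k,a}(P,\eps)\le0$.
\item[\rm(ii)] From any $\Omega\succeq0$ with $\tr\Omega=1$ and $\Phi_\eps(\Omega)\preceq\eta^2I$, one can construct a matrix satisfying hypothesis {\rm(ii)} of Theorem \ref{thm.frames}.
\end{itemize}
\end{lem}

\begin{proof}
Proof of item (i). Take $Q\in\cR_{k,a}$ with $\|P-Q\|\le\eps$. There is a polynomial vector $x$ of unit norm and degree at most $a$ with $T_Qx=0$. For $k=1$ this is the definition of $\cR_{1,a}$. For $k=n-1>1$, take a minimal basis $x$ of the annihilator of the basis in Definition \ref{def.R}. Every row of $Q$ is then a multiple of $x^T$.

Now $T_Px=D\Lambda_dx$, where $D$ is the block row of the coefficients of $T_{P-Q}$, and $\|D\|_2\le\eps$. By \eqref{eq.gram}, $\cG(T_Px)\preceq\eps^2\cG(\Lambda_dx)$.

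\medskip
Proof of item (ii). Factor $\Omega=\mathbf X\mathbf X^*$ with at most $n(a+1)$ columns, so that $\|X\|=1$. Taking $\xi_i=z^i$ in \eqref{eq.gram} gives
\[
\|T_P(z)X(z)\|\le\eps\nu_d(z)\|X(z)\|+\eta\,\nu_{a+d}(z).
\]
To absorb the last term, we adjoin slightly displaced copies of $X$. Regard $T_P$ and $X$ as homogeneous forms of degrees $d$ and $a$ in $\zeta=(\zeta_0,\zeta_1)$, with $z=\zeta_1/\zeta_0$. Let $\gamma$ run over the $2(a+1)$ matrices
\[
\begin{bmatrix}1&0\\ \tau&1\end{bmatrix},\qquad\begin{bmatrix}1&\tau\\0&1\end{bmatrix},\qquad\tau^{a+1}=\eps^{a+1},
\]
and let $\widetilde X(\zeta)$ be the block row of the matrices $X(\gamma\zeta)$.

Let $\|\zeta\|_\infty=1$. Since $\eps\le1/N$, we have $\|\gamma\zeta\|_\infty^{a+d}\le3$ and $\|T_P(\zeta)-T_P(\gamma\zeta)\|_2\lesssim\eps$. Hence
\[
\|T_P(\zeta)\widetilde X(\zeta)\|\lesssim\eps\|\widetilde X(\zeta)\|+\eta.
\]
For $\zeta=(1,z)$ with $|z|\le1$, averaging over $\tau$ gives
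\[
\|\widetilde X(\zeta)\|^2\ge\sum_{j=0}^a\eps^{2j}\|X^{(j)}(z)/j!\|^2\ge\eps^{2a}4^{-a-1}=(\eta/\eps)^2.
\]
The second inequality holds because the map from the Taylor coefficients at $z$ to those at $0$ has norm at most $2^{a+1}$. The case $\zeta=(z,1)$ is symmetric. So $\widetilde X$ vanishes nowhere, and $\eta\le\eps\|\widetilde X(\zeta)\|$. By homogeneity, $\widetilde X(1,\la)$ is the required matrix.
\end{proof}

We can now state the main result. Its first item refers to the Turing model. In its second item, an \emph{operation} is an exact arithmetic operation or comparison, the generation of a Gaussian number, or the computation of the roots of a scalar polynomial of degree at most $N$.

\begin{theo}\label{thm.algorithm}
Let $k\in\{1,n-1\}$, and let $(\cS,\theta)$ be either $(\cR_{k,a},1/2)$, or $(\cR_{k,a}\cap\cL_{l,b},1/3)$ with $l\in\{1,m-1\}$. Let $P\in\CC[\la]^{m\times n}_d$ have coefficients with rational real and imaginary parts, with $\|P\|\le1$, and let $\eps\in(0,1)$ be rational.
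\begin{itemize}
\item[\rm(i)] There is a deterministic algorithm, running in time polynomial in $N$ and the bit length of $P$ and $\eps$, that returns a true statement of one of the forms
\[
\dist(P,\cS)\ge\eps,\qquad\qquad\dist(P,\cS)\le N^\kappa\eps^\theta.
\]
\item[\rm(ii)] If the second statement is returned, a randomized procedure finds $Q\in\cS$ with $\|P-Q\|\le N^\kappa\eps^\theta$, with probability at least $1/2$. Its number of operations is polynomial in $N$ and $\log(1/\eps)$.
\end{itemize}
\end{theo}

\begin{proof}
If $\eps>1/N$, return the second statement and $Q=0$. Otherwise, let $\eta$ be as in Lemma \ref{lem.sdp}. Problem \eqref{eq.sdp} asks for the minimum of a convex function, the largest eigenvalue of $\Phi_\eps(\Omega)$, over the positive semidefinite matrices of trace one. This set is bounded and contains an explicit ball in its affine hull. The ellipsoid method \cite{GLS} therefore finds a rational point $\Omega$ of the set whose value is within $\eta^2$ of the minimum. It takes polynomial time, because $\log(1/\eta)=(a+1)\log(2/\eps)$.

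Test exactly whether $\Phi_\eps(\Omega)\preceq\eta^2I$. If not, then $\phi_{k,a}(P,\eps)>0$, and Lemma \ref{lem.sdp}-(i) gives $\dist(P,\cS)\ge\eps$. When a left null space is prescribed, do the same for $P^T$, $l$ and $b$.

If all tests succeed, Lemma \ref{lem.sdp}-(ii) and Theorem \ref{thm.frames} produce the frames required by Theorem \ref{thm.rounding}, with probability at least $1/2$. That theorem gives $Q$, and so proves the second statement. The construction of $Q$ consists of finding the roots of the denominators, evaluating residues, making the $O(p\log(N/\eps))$ moves in the proof of Lemma \ref{lem.pencil}, and solving linear least squares problems of polynomial size.
\end{proof}

\begin{cor}\label{cor.classes}
Let $m,n\ge2$, and suppose that $r=1$ or $m=n=r+1$. Then the conclusions of Theorem \ref{thm.algorithm} hold for $\cS=\overline{\cB}_a$ and $\theta=1/3$, for every $a=0,1,\ldots,rd$, with $b=rd-a$.
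\end{cor}

\begin{proof}
Take $k=n-r$ and $l=m-r$, and use Lemma \ref{lem.class}.
\end{proof}

In this corollary $N\le(m+n+d)^2$, which gives the form \eqref{eq.alternative}.

\subsection{Approximate greatest common divisors}

For $P=[p_1,\ldots,p_n]\in\CC[\la]^{1\times n}_d$, with $n\ge2$ and $1\le e\le d$, put
\[
\delta_e(P)=\inf\bigl\{\|P-hU\|:\ h\in\CC[\la],\ \deg h=e,\ U\in\CC[\la]^{1\times n},\ \deg U\le d-e\bigr\}.
\]

\begin{cor}\label{cor.gcd}
Let $P$ have coefficients with rational real and imaginary parts, with $\|P\|\le1$, and let $\eps\in(0,1)$ be rational. A true statement of one of the forms
\[
\delta_e(P)\ge\eps,\qquad\qquad\delta_e(P)\le(n+d)^\kappa\sqrt\eps
\]
can be computed in deterministic polynomial time. Moreover, with polynomially many further operations and with probability at least $1/2$, one can find $h$ of degree $e$ and $U$ of degree at most $d-e$ such that
\[
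\|P-hU\|\le(n+d)^\kappa\sqrt{\max\{\delta_e(P),\eps\}}.
\]
\end{cor}

\begin{proof}
Write a nonzero row as $Q=h_0U_0$, where the entries of $U_0$ have no common root. Its right minimal indices add up to $\deg U_0$. Hence every product $hU$ in the definition of $\delta_e$ lies in $\cR_{n-1,d-e}$. Conversely, let $\deg U_0\le d-e$. After an arbitrarily small perturbation, $h_0$ has degree exactly $d-\deg U_0\ge e$, and so has a factor $h$ of degree $e$. Thus $\delta_e(P)=\dist(P,\cR_{n-1,d-e})$, and Theorem \ref{thm.algorithm} gives the first assertion.

For the second assertion, run the algorithm with tolerances $1/2,1/4,\ldots$, until it returns a lower bound or has processed a tolerance at most $\eps$. If it returns a lower bound at once, take $U=0$. Otherwise, the last tolerance for which it returned an upper bound is at most $2\max\{\delta_e(P),\eps\}$. Apply Theorem \ref{thm.algorithm}-(ii) with that tolerance, and factor the output as above.
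\end{proof}

\begin{rem}(Comparison with Sylvester matrices)
Taking the trace of the inequality $\Phi_\eps(\Omega)\preceq0$ gives $\|T_PX\|\le\eps\sqrt{d+1}\,\|X\|$. For two polynomials, this says that a Sylvester subresultant matrix has a small singular value, which is the kind of test used in \cite{CGTW,EGL}. The program \eqref{eq.sdp} keeps the whole matrix inequality. That is what controls the residual near points where the cofactors are small, and no gap between singular values is then needed.
\end{rem}

\section{Conclusions}\label{sec.conclusions}

For every rank, the distance from a normalized complex polynomial matrix to a factorization class is controlled by a right and a left pointwise residual, with the fixed exponent $1/3$ and a polynomial constant. For rank one, and for $n\times n$ matrices of rank $n-1$, this leads to certified estimates in polynomial time. For the approximate GCD problem the same method gives the exponent $1/2$, for any degree of the divisor.

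The main question left open is whether a minimal basis with a nearly optimal pointwise residual can be found efficiently when $1<k<n-1$. By Theorems \ref{thm.frames} and \ref{thm.rounding}, this is the only step missing for the other classes. We also do not know whether the exponent $1/3$ is optimal. We have not tried to optimize $\kappa$, and the upper bounds are informative only when the distance is below an inverse power of $N$. Real perturbations, and the behavior of the construction in floating point arithmetic, remain to be studied.

\end{document}
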